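# On the Cost of Using One d.c. Representation on All Segments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoComba procedure of Strekalovskiy and Musatova finds the first root of a d.c. function $F=g-h$ on a segment. Its steps are longest when the representation is minimal on that segment, but in $n$ variables one pair $(g,h)$ has to serve all segments. We determine the resulting loss for every fixed $n$, measuring a representation by the largest increment of the slope of $g+h$ along a segment. For trigonometric polynomials of degree $N$ on a cube, the best single representation can be worse than the segmentwise minimal ones by a factor of order $N^{\alpha}$, where $\alpha=1-3^{1-n}$, and never by more. The same holds for algebraic polynomials if the segmentwise quantity is measured on the doubled cube. For $n\ge2$ we obtain a polynomial equation and a family of segments on which CoComba reaches residual $\varepsilon$ in $O(\ln(1/\varepsilon))$ iterations with minimal representations. With any single representation it needs $\Omega(N^\alpha\ln(1/\varepsilon))$ iterations on some segment of the family.

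**Key words:** d.c. functions, minimal d.c. representation, nonlinear equation, lower bound, Monge–Ampère equation.

## 1. Introduction

A method for a d.c. problem works with a representation $F=g-h$ by convex functions, and its speed depends on which representation is supplied. Strekalovskiy and Musatova (2016) proposed the CoComba procedure, which finds the root of $F$ on a segment $[v,u]\subset\mathbb R^n$ that is nearest to $v$. In their Remark 1 they observe that adding a convex function to both components shortens the step. They therefore recommend a minimal representation where possible.

On one segment this advice can be followed by splitting the second derivative into its positive and negative parts. However, the procedure is meant to be called by an optimization method in $\mathbb R^n$, with $g$ and $h$ given and the segments unknown in advance. We ask how close one pair $(g,h)$ can come to being minimal on all segments.

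The choice of a representation has been studied from several sides. The standard device is to add a quadratic function (Adjiman *et al.*, 1998). Minimal and undominated representations were investigated by Zalgaller (2000), Bomze and Locatelli (2004) and Ahmadi and Hall (2018). Pirani (2026) minimizes the number of directions in which a component is curved.

Two works are closest to our question. Kong and Lewis (2022) define a nonconvexity modulus through minimal representations on segments, and they bound it by the Lipschitz constant of a global convex component. Veselý and Zajíček (2018) construct a function on the plane that is d.c. along all convex curves without being d.c., so no general converse can be expected. We know of no earlier determination of the gap in terms of the degree or the accuracy.

For polynomials of degree $N$, adding a quadratic function loses a factor $O(N)$. We prove that in fixed dimension $n$ the optimal worst-case loss has order

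$$N^{\alpha_n},\qquad \alpha_n=1-3^{1-n}=0,\ \tfrac23,\ \tfrac89,\ \tfrac{26}{27},\ \dots$$

In the algebraic case the segmentwise quantity is measured on the doubled cube. The same exponent appears when a function with uniformly bounded minimal representations on segments is approximated by a d.c. function.

Section 2 states the problem. The example is constructed in Section 3, and Section 4 proves that its order is the worst possible. In Section 5 we count the iterations of CoComba on the example.

## 2. Statement of the Problem and Motivation

Let $F(u)<0<F(v)$, and let $g$ be continuously differentiable. CoComba starts at $x^0=v$ and sets

$$x^{j+1}=x^j+\frac{F(x^j)}{h(u)-h(x^j)-\langle\nabla g(x^j),u-x^j\rangle}\,(u-x^j).$$

It stops when $F(x^j)\le\varepsilon$. All iterates lie in $[v,u]$ and satisfy $F(x^j)\ge0$ (Strekalovskiy and Musatova, 2016).

Suppose that $F$ is smooth, and parametrize the segment by arc length $t$, with $u$ at $t=t_u$. The iteration becomes

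$$t_{j+1}-t_j=\frac{F(t_j)}{b(t_j)-F'(t_j)},\qquad b(t)=\int_t^{t_u}\frac{t_u-s}{t_u-t}\,dh'(s).\tag{2.1}$$

Thus the representation enters only through the growth of the slope of $h$.

For a segment $\sigma$, let $\operatorname{var}(F;\sigma)$ be the total variation of the derivative of $F$ along the relative interior of $\sigma$. For smooth $F$ it equals $\int|F''(t)|\,dt$. Every representation satisfies $\operatorname{var}(g+h;\sigma)\ge\operatorname{var}(F;\sigma)$. Equality holds for the *minimal representation on $\sigma$*, given by $g''=(F'')_+$ and $h''=(F'')_-$. Put $Q_r=[-r,r]^n$ and

$$V_r(F)=\sup_{\sigma\subset Q_r}\operatorname{var}(F;\sigma),$$

$$D(F)=\inf\{V_1(g+h)\mid F=g-h,\ \ g,h\text{ convex on }Q_1\}.$$

In $V_r(F)$ the representation is chosen after the segment, and in $D(F)$ it is chosen before. Clearly $V_1(F)\le D(F)$. We seek the best converse.

Let $\mathcal P_N$ denote either of two classes: the algebraic polynomials, or the real $\mathbb Z^n$-periodic trigonometric polynomials, of degree at most $N$ in each variable. For the second class $V_2(F)\le CV_1(F)$ by periodicity, so the difference between the two cubes is immaterial.

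We write

$$\gamma=\gamma_n=3^{1-n},\qquad \alpha=\alpha_n=1-\gamma_n,\qquad a=\frac1{50n}.$$

Positive constants $c,C$ may change from line to line. They depend only on $n$ and on the parameter $\theta$ where it occurs. For a symmetric matrix $H$ we put $H[\xi]=\langle H\xi,\xi\rangle$. The closed $\delta$-neighbourhood of a set $Z$ is $Z^\delta$.

## 3. Construction of the Example

We first build a set that every line meets very little, although a convex function that is strongly convex on the set must be large. The set consists of pieces of paraboloids, each carrying the corresponding set of one dimension less. A recursion of a similar kind is used for a different quantity, the convex layer number, by Ambrus *et al.* (2021).

**Lemma 1.** *Fix $\theta\in(0,1]$. For all sufficiently small $\delta$, with $k=\delta^{-\theta\gamma_n}$, there is a closed $\mathbb Z^n$-periodic set $Z\subset\mathbb R^n$ such that*

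(i) *every segment of length at most $1$ meets $Z^\delta$ in length at most $Ck\delta$;*

(ii) *if $f$ is smooth and convex on $[0,1]^n$ and $\nabla^2f\succeq I$ on $Z\cap[0,1]^n$, then $\int_{[0,1]^n}\Delta f\ge ck\delta^{\gamma_n}$.*

*Proof.* For $n=1$ take $Z=[0,k\delta]+\mathbb Z$. For $n\ge2$ we proceed by induction, as follows.

**Step 0.** Set $r=1/\lceil\delta^{-1/3}\rceil$ and $L=\delta^{2/3}$.

**Step 1.** Take the set $Z'\subset\mathbb R^{n-1}$ given by the lemma for $\delta/L=\delta^{1/3}$, and put $Y=LZ'$. The value of $k$ is unchanged, because $\gamma_{n-1}=3\gamma_n$.

**Step 2.** Divide $[0,1]^n$ into cubic cells of side $r$. For each cell draw $\zeta\in[0,ar]$ and $\tau\in[0,L]^{n-1}$, uniformly and independently.

**Step 3.** In coordinates $(y,z)\in\mathbb R^{n-1}\times\mathbb R$ centred in the cell, place the piece

$$\{(y,\Gamma(y))\mid y\in(Y+\tau)\cap Q'\},\qquad \Gamma(y)=\zeta+|y|^2/r,\quad Q'=[-ar,ar]^{n-1}.$$

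Let $Z$ be the periodic extension of the union of these pieces.

The graph of $\Gamma$ over $Q'$ lies in the ball $B(0,r/8)$. We show that (ii) holds for every outcome and that (i) holds with positive probability.

(ii) Let $J$ be the integral of $\Delta f$ over one cell. Since $\|\nabla^2f\|\le\Delta f$, two applications of the Poincaré inequality give an affine function whose $L^1$-distance from $f$ on the cell is at most $Cr^2J$. Subtract this function from $f$. The interior gradient estimate for convex functions (Evans and Gariepy, 1992, Section 6.3) then yields

$$M:=\sup_{B(0,r/4)}|\nabla f|\le Cr^{-n-1}\int_{B(0,r/2)}|f|\le Cr^{1-n}J.$$

As in the composition theorem of Hartman (1959), put $\tilde f(y)=f(y,\Gamma(y))+M\Gamma(y)$. Then

$$\nabla^2\tilde f[\xi]=\nabla^2f\big[(\xi,\langle\nabla\Gamma,\xi\rangle)\big]+2(\partial_nf+M)|\xi|^2/r.$$

Hence $\tilde f$ is convex on $Q'$, and $\nabla^2\tilde f\succeq I$ on $(Y+\tau)\cap Q'$. Also $|\nabla\tilde f|\le3M$.

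The cube $Q'$ contains at least $c(r/L)^{n-1}$ whole period cells of $Y+\tau$. By the rescaled induction hypothesis, the integral of $\Delta\tilde f$ over each of them is at least $ck\delta^{\gamma_n}L^{n-1}$. The divergence theorem gives

$$ck\delta^{\gamma_n}r^{n-1}\le\int_{Q'}\Delta\tilde f\le CMr^{n-2}\le CJ/r.$$

Thus $J\ge ck\delta^{\gamma_n}r^n$, and summation over the cells proves (ii).

(i) The set $Y^{2\delta}$ is covered by $C$ translates of $Y^\delta$. By induction it meets each segment of length at most $L$ in length at most $Ck\delta$. By Fubini's theorem its density is at most $Ck\delta/L$.

Fix a segment $\sigma$ of length at most $1/2$ with unit direction $(\omega',\omega_n)$. It meets at most $C/r$ cells, no two of which are congruent modulo $\mathbb Z^n$. In one such cell put $p(t)=z(t)-|y(t)|^2/r$ along $\sigma$, and let

$$S=\{t\mid (y(t),z(t))\in\sigma\cap B(0,r/2),\ |p(t)-\zeta|\le4\delta\},\qquad \ell=|S|.$$

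The set $S$ consists of at most two intervals and does not depend on $\tau$. Let $X$ be the measure of those $t\in S$ for which $y(t)\in Y^{2\delta}+\tau$. Since $|\nabla\Gamma|\le1$ for $|y|\le r/2$, the length of $\sigma\cap Z^{2\delta}$ in this cell is at most $X$.

If $|\omega'|\le1/2$, then $|p'|\ge1/3$ in the ball. Therefore $X\le\ell\le C\delta$.

If $|\omega'|>1/2$, then $p(t)=p_*-\kappa(t-t_*)^2$ with $\kappa\ge1/(4r)$. Therefore

$$\ell\le C\delta\sqrt{\frac{r}{|p_*-\zeta|+\delta}}\le CL.$$

In this case the projection to the $y$-space shortens lengths by a factor of at most $2$, so $X\le Ck\delta$.

In both cases we obtain

$$X\le C_1k\delta,\qquad \mathbb E\,\ell^{3/2}\le C\delta^{3/2},\qquad \mathbb E(X\mid\zeta)\le C\ell\,k\delta/L.$$

The variables $U=X/(C_1k\delta)\in[0,1]$ of the different cells are independent. Using $X\le\ell$ and $rL\ge\delta/2$, and summing over the cells, we get

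$$\sum\mathbb EU\le C,\qquad \sum\mathbb EU^{3/2}\le Ck^{-1/2}.$$

Apply the inequality $e^{sU}\le1+sU+e^sU^{3/2}$ with $s=\frac12\ln k$. It gives $\mathbb E\exp(s\sum U)\le Ck^{C/2}$, whence

$$\Pr\Big(\sum U\ge A\Big)\le Ck^{(C-A)/2}\le\delta^{2n+1}$$

for a sufficiently large constant $A=A(n,\theta)$.

There are $O(\delta^{-2n})$ segments with endpoints in $[-1,2]^n\cap(\delta/\sqrt n)\mathbb Z^n$. So for some outcome all of them that have length at most $1/2$ meet $Z^{2\delta}$ in length at most $Ck\delta$. Every segment of length $1/4$ is, after an integer translation, pointwise within $\delta$ of one of these segments. This proves (i). □

Now we place a rapid oscillation on $Z$.

**Lemma 2.** *Fix $\theta\in(0,1]$. For all sufficiently small $\delta$ there is a trigonometric polynomial $P$ of degree at most $C/\delta$, with $V_2(P)\le1/2$ and $|P|+|\nabla P|\le1/100$, that has the following property. If $h$ and $h+G$ are convex on $Q_a$ and $|G-P|\le c\delta^{1+\theta\gamma}$ there, then*

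$$\operatorname{var}(h;\sigma)\ge c\delta^{-\alpha}$$

*for some segment $\sigma\subset Q_a$ parallel to a coordinate axis.*

*Proof.* Let $m=\lceil1/\delta\rceil$, and let $\Phi$ be the product of $n$ Fejér kernels of degree $m$. Let $W$ be the convolution, on the torus, of $\Phi$ with the indicator of $Z^\delta$. Since $\Phi\ge c\delta^{-n}$ on $B(0,\delta/2)$, we have $W\ge c_1$ on $Z^{\delta/2}$.

Bernstein's inequality gives $\|\nabla^j\Phi\|_{L^1}\le C\delta^{-j}$. Together with Lemma 1(i), this implies for $j=0,1,2$ and every unit segment $\sigma$ that

$$|\nabla^jW|\le C\delta^{-j},\qquad \int_\sigma|\nabla^jW|\le C\delta^{-j}k\delta.$$

For a large integer $A$ put

$$T(x)=\Lambda^{-2}W(x)\sum_{i=1}^n\cos\Lambda x_i,\qquad \Lambda=2\pi Am.$$

Then

$$|T|+|\nabla T|\le C\delta,\qquad \int_\sigma\|\nabla^2T\|\le Ck\delta,\tag{3.1}$$

and $\|\nabla^2T+W\operatorname{diag}(\cos\Lambda x_i)\|\le C/A$.

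We can therefore fix $A=A(n)$ with the following property. For every $z\in Z$, the ball $B(z,\delta/2)$ contains a cube $Q^z$ of side $2/\Lambda$ on which all the cosines exceed $1/2$ and $-\nabla^2T\succeq(c_1/4)I$.

Suppose that $h$ and $h+G$ are convex on $[-1,2]^n$ and that $|G-T|\le c_2\delta^2$ there. Choose a smooth probability density $\rho$, supported in $B(0,\delta)$, with $\rho\ge c\delta^{-n}$ on $B(0,\delta/2)$. For $z\in Z\cap[0,1]^n$ choose a smooth probability density $\nu$, supported in $Q^z$, with $\nu\le C\delta^{-n}$ and $\int\|\nabla^2\nu\|\le C\delta^{-2}$.

As distributions, $\nabla^2h\succeq0$ and $\nabla^2h\succeq-\nabla^2G$. Hence

$$\nabla^2(h*\rho)(z)\succeq c\int\nu\,d\nabla^2h\succeq c\Big(-\int\nu\,\nabla^2T-\int(G-T)\nabla^2\nu\Big)\succeq c'I,$$

provided $c_2$ is small. By Lemma 1(ii), $\int_{[0,1]^n}\Delta(h*\rho)\ge ck\delta^\gamma$.

Consequently the slope of $h*\rho$ increases by at least $ck\delta^\gamma$ along some unit segment in $[0,1]^n$ parallel to an axis. This increment is an average of the increments of the slope of $h$ along translates of the segment. One translate therefore satisfies $\operatorname{var}(h;\sigma)\ge ck\delta^\gamma$.

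Finally, set $P(x)=T(100nx)/(C_2k\delta)$ with a large constant $C_2$. The bounds on $P$ follow from (3.1) and $k\to\infty$. The rescaling takes $[-1,2]^n$ into $Q_a$. It turns the tolerance $c_2\delta^2$ into $c\delta/k=c\delta^{1+\theta\gamma}$, and the lower bound $ck\delta^\gamma$ into $c\delta^{\gamma-1}$. □

**Theorem 1.** *For either class $\mathcal P_N$ and all $N\ge N_0(n)$ there is $P\in\mathcal P_N$ with $V_2(P)\le1$ and $|P|+|\nabla P|\le1/50$ on $Q_1$ such that the following holds. Whenever $h$ and $h+P$ are convex on $Q_a$, some segment $\sigma\subset Q_a$ parallel to a coordinate axis satisfies $\operatorname{var}(h;\sigma)\ge cN^\alpha$. In particular, $D(P)\ge cN^\alpha$.*

*Proof.* For the trigonometric class apply Lemma 2 with $\theta=1$ and $\delta=C_3/N$, where $C_3$ is a large constant.

The polynomial so obtained is a combination of $O(\delta^{-n})$ exponentials with bounded coefficients and frequencies $O(1/\delta)$. If $C_3$ is large enough, its Taylor polynomial of degree $N$ approximates it in $C^2(Q_2)$ within $e^{-1/\delta}$. This Taylor polynomial is an admissible $G$ in Lemma 2, and it serves for the algebraic class. □

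## 4. Optimality Proof for the Example

We now construct one convex function whose Hessian dominates $\pm\nabla^2F$. The induction on the dimension requires a more general formulation.

Let $\mathcal H$ be a set of pairs $(y,H)$, where $y\in Q_1$ and $H$ is a symmetric matrix. Put

$$q(x,\omega)=\sup\{|H[\omega]| : (y,H)\in\mathcal H,\ |y-x|<\delta\},\qquad\sup\emptyset=0.$$

This function is lower semicontinuous in $x$. We call $\mathcal H$ *$\delta$-admissible* if

$$\int_{\mathbb R}q(x+t\omega,\omega)\,dt\le1\quad\text{for all }x\text{ and all unit vectors }\omega.\tag{4.1}$$

Taking $x=y$ in (4.1), we see that

$$\|H\|\le1/(2\delta)\quad\text{for all }(y,H)\in\mathcal H.\tag{4.2}$$

We use three published results.

**(A)** Let $w$ be a positive integrable function on $Q_2$, and let $B$ be the closed ball centred at $0$ with volume $\int w$. There is a convex function $\varphi$ on $\mathbb R^n$ with $\nabla\varphi\in B$ a.e. and $\det\nabla^2\varphi=w$ a.e. on $Q_2$. Here $\nabla^2\varphi$ is the density of the absolutely continuous part of the Hessian measure (Brenier, 1991; McCann, 1997). The potential is extended from $Q_2$ as the supremum of its supporting affine functions.

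**(B)** A centred real random variable $X$ with log-concave density satisfies $|\mathbb EX^3|\le2(\mathbb EX^2)^{3/2}$ (Bubeck and Eldan, 2015, Lemma 2). By Prékopa's theorem this applies to linear functionals of a log-concave random vector.

**(C)** Let $\Psi$ be smooth on $\mathbb R^n$ with positive definite Hessian, and put $|\xi|_x=(\nabla^2\Psi(x)[\xi])^{1/2}$. Suppose that $|\nabla^3\Psi(x)[\xi,\xi,\xi]|\le2|\xi|_x^3$ for all $x,\xi$. Then (Nesterov and Nemirovskii, 1994, Theorem 2.1.1)

$$(1-s)|\xi|_x\le|\xi|_{x'}\le|\xi|_x/(1-s)\quad\text{whenever }s=|x'-x|_x<1.\tag{4.3}$$

The passage from an $L^1$ bound to a determinant bound by (A) is familiar; see Serre (2018). The use of a log-Laplace transform with (B) follows Bubeck and Eldan (2015). The covering in Step 3 below is the usual one for slowly varying metrics (Hörmander, 1983, Section 1.4).

**Lemma 3.** *Let $0<\delta\le1$ and let $\mathcal H$ be $\delta$-admissible. There is a smooth convex function $f$ on $\mathbb R^n$ such that $|\nabla f|\le C\delta^{-\alpha_n}$ on $Q_1$ and $\nabla^2f(y)\succeq\pm H$ for all $(y,H)\in\mathcal H$.*

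*Proof.* We assume the lemma in all dimensions $d<n$.

**Step 1. A Hessian with large determinant.** Let

$$w(x)=1+\sup\{\|H\| : (y,H)\in\mathcal H,\ |y-x|<\delta\},\qquad x\in Q_2.$$

The norm $\|H\|$ is at most $C\sum|H[\omega]|$, summed over the directions $e_i$ and $(e_i+e_j)/\sqrt2$. Hence (4.1) and Fubini's theorem give $\int w\le C$.

Take $\varphi$ from (A). Let $\varphi_0$ be its convolution with the probability density proportional to $\exp(-\sqrt{1+|x|^2/\delta^2})$, and put $M=\nabla^2\varphi_0$. Then $\varphi_0$ is smooth, $M\succ0$, and $\nabla\varphi_0\in B$, so that $|\nabla\varphi_0|\le C$.

The logarithm of the kernel is $\delta^{-1}$-Lipschitz, which gives

$$M(x')\succeq e^{-1}M(x)\quad\text{for }|x'-x|\le\delta.\tag{4.4}$$

For $(y,H)\in\mathcal H$ we have $w\ge\|H\|$ on the open ball of radius $\delta$ about $y$. Since $\det^{1/n}$ is concave and monotone on positive semidefinite matrices,

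$$\det M(y)\ge c\|H\|.\tag{4.5}$$

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $M$. For $d=1,\dots,n-1$ define

$$R_d=\delta^{-3^{d-n}},\qquad X_d=\{y\in Q_1\mid\lambda_{d+1}(y)\ge R_d^2\}.$$

Note that $\prod_dR_d^2=\delta^{-\alpha_n}$. If $(y,H)\in\mathcal H$ and $y$ belongs to no $X_d$, then (4.5) gives $\lambda_1(y)\ge c\delta^{\alpha_n}\|H\|$. So the function $C\delta^{-\alpha_n}\varphi_0$ serves all such pairs. In particular, the lemma is proved for $n=1$.

It remains to construct, for each $d$, a smooth convex function $f_d$ that has the required gradient bound and serves the pairs with $y\in X_d$. The sum of all these functions is then the desired $f$. Fix $d$ and write

$$R=R_d,\qquad L=R\delta\in[\delta,1],\qquad\eta=\frac{L^2}{3(2n+3)}.$$

**Step 2. A metric with thin unit balls.** Let $\varphi_0^*$ be the convex conjugate of $\varphi_0$. Its domain lies in $B$ and has nonempty interior. Put

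$$\Psi_0(x)=\ln\int\exp\frac{\langle x,p\rangle-\varphi_0^*(p)}{\eta}\,dp,\qquad\Psi(x)=\Psi_0(x)+\frac{|x|^2}{2L^2}.$$

After normalization, the integrand is the density of a log-concave random vector $p\in B$. Its mean is $\eta\nabla\Psi_0(x)$, its covariance is $\eta^2\nabla^2\Psi_0(x)$, and its third central moments form $\eta^3\nabla^3\Psi_0(x)$. By (B) and (C), the norms $|\cdot|_x$ generated by $\Psi$ satisfy (4.3). Since $B$ is bounded, we also have

$$|\xi|/L\le|\xi|_x\le C|\xi|/L^2,\qquad|\nabla\Psi|\le C/L^2\ \text{ on }Q_1.\tag{4.6}$$

The density is maximal at $p_0=\nabla\varphi_0(x)$. We compare $p_0$ with the mean, as Johnson and Rogers (1951) do in one variable. The distribution is a mixture of uniform distributions on convex sets containing $p_0$. Polar coordinates therefore give $p-p_0=t\,\Xi$, where $t$ has density $nt^{n-1}$ on $[0,1]$ and is independent of $\Xi$. For $X=\langle p-p_0,\xi\rangle$ we obtain

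$$(\mathbb EX)^2\le\frac{(\mathbb Et)^2}{\mathbb Et^2}\,\mathbb EX^2=\frac{n(n+2)}{(n+1)^2}\,\mathbb EX^2.$$

Equivalently, $(\mathbb EX)^2\le n(n+2)\operatorname{Var}X$. It follows that

$$|\langle\nabla\varphi_0(x)-\eta\nabla\Psi_0(x),\xi\rangle|\le(n+1)\eta\,|\xi|_x.\tag{4.7}$$

Let $y\in X_d$. Take $\xi$ with $|\xi|=\delta$ in the span of the eigenvectors of $M(y)$ that belong to $\lambda_{d+1},\dots,\lambda_n$. Suppose that $|\xi|_y\le1/2$. By (4.3), $|\xi|_x\le1$ for all $x\in[y,y+\xi]$. Then (4.4) and (4.7) give

$$\frac{L^2}{e}\le\langle\nabla\varphi_0(y+\xi)-\nabla\varphi_0(y),\xi\rangle\le\eta+2(n+1)\eta=\frac{L^2}{3},$$

which is false. By the minimax principle, $\nabla^2\Psi(y)$ therefore has at least $n-d$ eigenvalues not smaller than $1/(4\delta^2)$.

**Step 3. Covering.** Write $E(z,s)=\{x : |x-z|_z<s\}$. Choose a maximal family of points $z_i\in X_d$ for which the ellipsoids $E(z_i,1/20)$ are disjoint. The family is finite by (4.6). By maximality and (4.3), the ellipsoids $E(z_i,1/4)$ cover $X_d$.

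A point $x$ belongs to at most $41^n$ of the ellipsoids $E(z_i,1/2)$. Indeed, the corresponding centres are within $|\cdot|_x$-distance $1$ of $x$, and the $|\cdot|_x$-balls of radius $1/40$ about them are disjoint.

**Step 4. Reduction to dimension $d$.** Fix a centre $z=z_i$. Let $\Pi$ be spanned by eigenvectors for the $d$ smallest eigenvalues of $\nabla^2\Psi(z)$. Split $\xi=\xi'+\xi''$ with $\xi'\in\Pi$ and $\xi''\perp\Pi$. Step 2 gives

$$|\xi'|\le L|\xi|_z,\qquad|\xi''|\le2\delta|\xi|_z.\tag{4.8}$$

Identify $\Pi$ isometrically with $\mathbb R^d$, and consider the set

$$\mathcal H_z=\big\{\big((y-z)'/L,\ LH|_\Pi\big)\ \big|\ (y,H)\in\mathcal H,\ y\in E(z,1/4)\big\}.$$

This set is $1/(2R)$-admissible. To see it, let $s\in\Pi$ and $|(y-z)'/L-s|<1/(2R)$. Then (4.8) gives $|y-(z+Ls)|<\delta/2+\delta/2$. So the function $q_z$ of $\mathcal H_z$ satisfies $q_z(s,\omega)\le Lq(z+Ls,\omega)$, and (4.1) carries over.

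By induction there is a smooth convex function $f_z$ on $\Pi$ that serves $\mathcal H_z$, with $f_z(0)=0$ and $|\nabla f_z|\le CR^{\alpha_d}$ on the cube $[-1,1]^d$. Set

$$\psi_i(x)=Lf_z\big((x-z)'/L\big),\qquad K=LR^{\alpha_d}\ge L.$$

The function $\psi_i$ is convex. On $E(z,1/2)$ it satisfies

$$|\psi_i|\le CK,\qquad|\langle\nabla\psi_i,\xi\rangle|\le CK|\xi|_z.\tag{4.9}$$

Now let $(y,H)\in\mathcal H$ with $y\in E(z,1/4)$. By (4.2), (4.8) and (4.3),

$$|H[\xi]|\le|H[\xi']|+\frac{2|\xi'||\xi''|+|\xi''|^2}{2\delta}\le\nabla^2\psi_i(y)[\xi]+16K|\xi|_y^2.\tag{4.10}$$

**Step 5. Gluing.** Fix a smooth function $\chi$ with values in $[0,1]$ that equals $1$ on $[0,1/16]$ and $0$ on $[1/5,\infty)$. Put $\chi_i(x)=\chi(|x-z_i|_{z_i}^2)$. The first and second derivatives of $\chi_i$ in a direction $\xi$ are bounded by $C|\xi|_{z_i}$ and $C|\xi|_{z_i}^2$. Thus (4.9), (4.3) and (4.6) give

$$\nabla^2(\chi_i\psi_i)(x)[\xi]\ge\chi_i(x)\nabla^2\psi_i(x)[\xi]-CK|\xi|_x^2,\qquad|\nabla(\chi_i\psi_i)|\le CK/L^2.$$

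The function $\chi_i\psi_i$ vanishes outside $E(z_i,1/2)$, and these ellipsoids have bounded overlap. Hence, for a large constant $A=A(n)$, the function

$$f_d=AK\Psi+\sum_i\chi_i\psi_i$$

satisfies everywhere

$$\nabla^2f_d(x)[\xi]\ge\sum_i\chi_i(x)\nabla^2\psi_i(x)[\xi]+16K|\xi|_x^2.$$

So $f_d$ is convex, and by (4.10) it serves all pairs with $y\in X_d$. Finally, on $Q_1$,

$$|\nabla f_d|\le\frac{CK}{L^2}=\frac C\delta R^{-3^{1-d}}=C\delta^{-1+3^{1-n}}=C\delta^{-\alpha_n}.\qquad\square$$

**Theorem 2.** *For either class and every $N\ge1$, each $F\in\mathcal P_N$ has a representation $F=g-h$ by smooth functions, convex on $Q_1$, such that*

$$V_1(g+h)\le CN^{\alpha}V_2(F).$$

*Proof.* The case of affine $F$ is trivial, so we may assume $V_2(F)=1$. Put $\delta=1/(2N)$ and $\mathcal H=\{(y,\nabla^2F(y))\mid y\in Q_1\}$.

Fix a line with direction $\omega$, and let $\sigma$ be its intersection with $Q_{3/2}$. On the rest of the line $q$ vanishes. The map

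$$p(y)=\nabla^2F(\cdot+y)[\omega]\in L^1(\sigma)$$

is an algebraic or trigonometric polynomial of degree at most $N$ in each $y_i$. It satisfies $\|p(y)\|\le1$ on $Q_{1/2}$, and in the periodic case everywhere.

An algebraic polynomial of degree $N$ bounded by $1$ on $[-1,1]$ has $j$-th derivative at $0$ at most $N^j$ in absolute value. This is V. A. Markov's coefficient inequality. For a trigonometric polynomial of period $1$, Bernstein's inequality gives $(2\pi N)^j$. See Natanson (1964) for both.

Applying these inequalities to linear functionals of $p$, one variable at a time, we get $\|\partial^\beta p(0)\|\le(2\pi N)^{|\beta|}$ in either case. Taylor's formula yields

$$\int_\sigma q\le\sum_\beta\frac{\delta^{|\beta|}}{\beta!}\,\|\partial^\beta p(0)\|\le e^{\pi n}.$$

So $\mathcal H$ becomes $\delta$-admissible when its matrices are divided by $e^{\pi n}$. Lemma 3 provides $f$ with $\nabla^2f\succeq\pm\nabla^2F$ and $|\nabla f|\le CN^\alpha$ on $Q_1$. Take $g=(f+F)/2$ and $h=(f-F)/2$. □

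**Corollary 1.** *For either class and $N\ge N_0(n)$,*

$$cN^{1-3^{1-n}}\le\sup_{F\in\mathcal P_N,\ F\text{ not affine}}\frac{D(F)}{V_2(F)}\le CN^{1-3^{1-n}}.$$

An equation is solved only up to a tolerance, so one might first replace $F$ by a nearby d.c. function. The same exponent limits this approach.

**Theorem 3.** (i) *Let $F$ be continuous on $Q_2$ with $V_2(F)\le1$, and let $0<\varepsilon\le1/5$. There is a function $G$ with $|G-F|\le\varepsilon$ on $Q_1$ and $D(G)\le C\varepsilon^{-\alpha}$.*

(ii) *Let $n\ge2$ and $0<\alpha'<\alpha$. For all sufficiently small $\varepsilon$ there is a trigonometric polynomial $F$ with $V_2(F)\le1$ such that $D(G)\ge\varepsilon^{-\alpha'}$ whenever $|G-F|\le\varepsilon$ on $Q_1$.*

*Proof.* (i) Take an even smooth probability density $\rho\le C\varepsilon^{-n}$ supported in $B(0,\varepsilon)$. Put $F_1=F*\rho$ and $G=F_1*\rho$. The bound $V_2(F)\le1$ implies $|F(x+y)+F(x-y)-2F(x)|\le|y|$. Hence $|G-F|\le\varepsilon$ on $Q_1$.

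Averaging gives $V_{2-\varepsilon}(F_1)\le1$. For $x\in Q_{1+\varepsilon}$ we have

$$\sup_{|y|<\varepsilon}|\nabla^2G(x+y)[\omega]|\le C\varepsilon^{-n}\int_{B(0,2\varepsilon)}|\nabla^2F_1(x+z)[\omega]|\,dz.$$

Integrating along a line, we see that $\{(y,c\nabla^2G(y))\mid y\in Q_1\}$ is $\varepsilon$-admissible. Lemma 3 now applies as in Theorem 2.

(ii) Choose $\theta$ with $\alpha/(1+\theta\gamma)>\alpha'$. Apply Lemma 2 with $\delta$ defined by $c\delta^{1+\theta\gamma}=\varepsilon$. □

## 5. Iteration Counts for the CoComba Procedure

Let $P$ be the algebraic polynomial of Theorem 1, and consider the equation

$$F(x):=P(x)-(x_1+\dots+x_n)-\tfrac14=0.\tag{5.1}$$

Let $\Sigma$ be the family of segments $[v,u]$ with

$$v=p-\tfrac12e_i,\qquad u=p+\tfrac12e_i,\qquad p\in Q_a,\quad p_i=0,\quad 1\le i\le n.$$

Along such a segment the function $F(t)=F(p+te_i)$ satisfies

$$|F(t)+t+\tfrac14|\le\tfrac1{25},\qquad\tfrac12\le-F'(t)\le2.\tag{5.2}$$

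Thus $1/5<F(v)<1/3$ and $F(u)<0$. The root $t_*$ is unique and simple, and $t_*<-a$.

**Theorem 4.** *Let $n\ge2$, $N\ge N_0(n)$ and $0<\varepsilon\le1/10$. Apply CoComba with tolerance $\varepsilon$ to equation (5.1).*

(i) *On every segment of $\Sigma$, with the representation that is minimal on that segment, it stops within $C\ln(1/\varepsilon)$ iterations.*

(ii) *For every representation $F=g-h$ on $Q_1$ with continuously differentiable $g$, there is a segment of $\Sigma$ on which it needs at least $cN^\alpha\ln(1/\varepsilon)$ iterations.*

(iii) *There is one representation on $Q_1$ with which it stops within $CN^\alpha\ln(1/\varepsilon)$ iterations on every segment of $\Sigma$.*

*Proof.* By (2.1) and (5.2),

$$1-\frac{2}{b(t_j)+1/2}\le\frac{F(t_{j+1})}{F(t_j)}\le1-\frac1{2(b(t_j)+2)}.\tag{5.3}$$

We always have $b\le\operatorname{var}(h;[v,u])$. This is at most $1$ for the minimal representation, and at most $CN^\alpha$ for the representation of Theorem 2. The right-hand inequality in (5.3) proves (i) and (iii).

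In case (ii) the functions $h$ and $h+P$ are convex. Theorem 1 gives a segment $\sigma\subset Q_a$, parallel to an axis, with $\operatorname{var}(h;\sigma)\ge cN^\alpha$. It lies in the part $|t|\le a$ of a segment of $\Sigma$. All iterates satisfy $t_j\le t_*<-a$, so (2.1) gives

$$b(t_j)\ge(\tfrac12-a)\operatorname{var}(h;\sigma)\ge cN^\alpha.$$

For large $N$ the left-hand inequality in (5.3) yields $F(t_j)\ge\frac15\exp(-CjN^{-\alpha})$. Stopping therefore requires $j\ge cN^\alpha\ln(1/(5\varepsilon))$, which proves (ii). □

**Remark 1.** On the segments of $\Sigma$ the equation is easy, and bisection solves it in $O(\ln(1/\varepsilon))$ evaluations. The delay in (ii) is caused entirely by curvature of $h$ that lies beyond the root and is forced by the behaviour of $F$ off the segment.

## 6. Conclusions

We have determined how far the recommendation to use a minimal d.c. representation can be carried in several variables. In fixed dimension $n$, the worst-case cost of one representation for all segments is a factor of order $N^{1-3^{1-n}}$ for trigonometric polynomials of degree $N$. The same holds for algebraic polynomials, with the segmentwise quantity taken on the doubled cube. On equation (5.1) this factor appears in full in the iteration count of CoComba.

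Compared with the bound $O(N)$ given by a quadratic shift, the best representation gains a factor $N^{1/3}$ in the plane and $N^{1/9}$ in space. The exponent of the gain is divided by three with each further variable. A larger worst-case gain requires changing the representation with the segment.

The upper bound is an existence result. We have not estimated the work needed to compute the representation, or the dependence of the constants on $n$.
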